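# How Much Do Short Documents Teach about Long Prompts? The Minimax Regret of In-Context Learning under Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study In-Context Learning (ICL) when a model pretrained on documents of $n$ examples is prompted with $T\ge n$ examples. Bayesian Model Averaging (BMA) under the true prior has cumulative regret $O(\beta)$ on a concept of prior mass $e^{-\beta}$. Short documents do not identify that prior, however, and restarting the context gives only $O(\beta T/n)$. We ask three questions. (a) Can the average regret tend to zero with no assumption on the prior? (b) What is the optimal rate after perfect pretraining? (c) What is it after imperfect pretraining?

For (a), the answer is yes when the concepts have bounded likelihood ratios, uniformly in the number of concepts and the size of the covariate space. Without this condition it is no. For (b), we prove that for $n\ge 8\beta$ the minimax cumulative regret is $\Theta(\beta+\beta^{3/2}\sqrt T/n)$. For (c), we prove that with pretraining error $T^{-\Theta(\beta)}$ it becomes $\min\{\beta(T/n)^{2/3},\sqrt{\beta T}\}$, up to a factor $\log T$. Both rates are attained by BMA under a suitably chosen prior that fits the pretraining distribution. The lower bounds hold for every architecture and training method.

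## 1 Introduction

Zhang, Zhang, Yang and Wang (2023) explain ICL through a latent variable model. Each document is generated by a hidden concept drawn from a prior, and a perfectly pretrained model performs BMA. On a concept of prior mass $e^{-\beta}$, its average regret over $T$ examples is at most $\beta/T$ (their Corollary 4.2). Their Theorem 6.2 adds a term for the pretraining error.

That theorem assumes that the pretraining distribution covers the prompt. If documents contain $n$ examples, the assumption fails as soon as $T>n$. The rate $1/T$ is therefore established only within the pretraining window.

The obstacle beyond the window is a lack of information. Documents of length $n$ reveal only the first $n$ moments of the prior, and priors with equal moments can predict very differently on long prompts. One can restart the model every $n$ examples, but the guarantee then stays at $\beta/n$ forever. This leads to three questions.

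**(a)** Can a pretrained model keep learning beyond its window, however complicated the rest of the corpus is?

**(b)** What is the optimal regret after perfect pretraining?

**(c)** How much of this survives pretraining error or a finite corpus?

We consider examples that are independent given the concept, with bounded likelihood ratios between concepts. We place no restriction on the prior. The average regrets are as follows, for $T\ge n\ge8\beta$.

| Information used | Average regret | Status |
|---|---|---|
| True prior | $\beta/T$ | Zhang et al. (2023) |
| Perfect model, restarted | $\beta/n$ | Immediate upper bound |
| Model with error $T^{-\Theta(\beta)}$ | $\min\{\beta n^{-2/3}T^{-1/3},\sqrt{\beta/T}\}$ | Theorem 5.1, tight up to $\log T$ |
| Perfect model | $\beta/T+\beta^{3/2}/(n\sqrt T)$ | Theorem 4.1, tight up to constants |

To answer **(a)** and **(b)**, we study all concepts that are heavy under *some* prior compatible with the pretrained model. Although the prior is not identified, this set has small metric entropy, with no dependence on dimension. For the matching lower bound, we hide any vertex of a high-dimensional cube inside one fixed list of moments.

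To answer **(c)**, we replace exact moment identities by a statistical test. A single likelihood-ratio test controls the Hilbert–Schmidt norm of a high moment of the prior, and this produces the exponent $2/3$. We also show that the rate of perfect pretraining can require a corpus of size exponential in $n$ (Theorem 5.2). Perfect and nearly perfect pretraining thus behave differently on long prompts.

## 2 Related Work

**In-context learning.** The Bayesian account goes back to Xie et al. (2021). Jeon et al. (2024) and Wakayama and Suzuki (2025) separate pretraining error from within-prompt error. Ye and Namkoong (2024) study length generalization for models assumed to be infinitely exchangeable. For Poisson empirical Bayes, Cannella et al. (2026) analyze a fixed transformer map on longer inputs and obtain a guarantee that remains of order $1/n$, up to logarithms. We determine what the best use of the pretrained model can achieve.

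**Mixtures observed in small groups.** Identifying $K$ arbitrary components can require $2K-1$ samples per group (Vandermeulen and Scott, 2019). For coins, $n$ flips per coin locate the prior to accuracy about $1/n$, provided there are enough coins (Tian et al., 2017; Vinayak et al., 2019). A related quadratic extrapolation horizon for symmetric binary sequences appears in Bogdanov et al. (2019). Our main concern is the regret after that horizon, in unbounded dimension.

The closest technical precedent is Diakonikolas and Kane (2020). They use low moments of a $K$-component mixture to build a small cover of its possible components, without identifying the mixture. We adopt this plan. Their cover grows with $K$, whereas ours depends on the prior only through the mass of the target concept. Allowing the remaining mass to be arbitrary is in the spirit of list-decodable learning (Charikar et al., 2017; Das et al., 2023).

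**Tools.** The passage from entropy to regret is classical (Yang and Barron, 1999). So are bounding an atom by a nonnegative polynomial and the duality between polynomial inequalities and moment matching (Cai and Low, 2011; Wu and Yang, 2016). Our Gaussian width estimate localizes a standard argument for centroid bodies; see Latała and Nayar (2020) for that subject. Proposition 5.3 uses the polynomial dependence on $1/k$ behind the small-range distributions of Zhandry (2012).

## 3 Preliminary

**Notation.** Examples $x=(\tilde c,r)$ are covariate–response pairs in a finite set $\mathcal X$ of arbitrary size. Fix a probability measure $\mu$ of full support on $\mathcal X$. Norms and inner products are those of $H=L^2(\mu)$ and its tensor powers. We identify a concept $z$ with its density, so that $P_z(x)=z(x)\mu(x)$.

**Assumption 3.1.** The concept space $\mathcal Z$ is a compact convex set of densities satisfying $B^{-1}\le z\le B$, where $B\ge2$.

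Convexity costs nothing, since one can pass to the convex hull. The bounds hold if the covariates have a common law and every response has conditional probability at least $c_0$. This is Assumption 5.2 of Zhang et al. (2023), imposed on responses only. In that case $\mu$ is the covariate law times the uniform law on responses, and $B=\max\{2,1/c_0\}$.

Throughout, $c,C>0$ depend only on $B$. The parameters are integers with $\beta\ge1$ and $T\ge n\ge8\beta$.

**Pretraining and regret.** A prior $\pi$ on $\mathcal Z$ generates documents with law $P_\pi^n=\int P_u^{n}\,d\pi(u)$, where $P_u^n$ is the product law. The conditionals of $P_\pi^T$ are the BMA predictions. Any sequential predictor defines a law $Q$ on $\mathcal X^T$, and its cumulative regret on $z$ is
$$\mathrm{Reg}_T(Q,z)=\mathrm{KL}(P_z^T\,\|\,Q).$$
When the covariate law is common and is used by $Q$, this is $T$ times the expected response regret in Theorem 6.2 of Zhang et al. (2023).

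Put $\varepsilon_*=\sqrt{\beta/T}$. We say that $z\in\mathcal Z$ is *$\beta$-supported* by $\pi$ if
$$\pi\{u:\|u-z\|\le\varepsilon_*\}\ge e^{-\beta}.$$
This includes atoms of mass $e^{-\beta}$, and it also applies to continuous priors. By Lemma D.1, BMA under $\pi$ then has regret at most $(1+B)\beta$.

A pretrained model is a law $\hat P$ on $\mathcal X^n$. Given an error level $\delta$, call $\pi$ *compatible* if $\mathrm{TV}(P_\pi^n,\hat P)\le\delta$. An average next-example total variation error $\Delta$ makes the true prior compatible with $\delta=n\Delta$. Define
$$R(n,T,\beta,\delta)=\sup_{\mathcal X,\mu,\mathcal Z,\hat P}\ \inf_Q\ \sup_{\pi,z}\ \mathrm{Reg}_T(Q,z),$$
where $\pi$ is compatible and $z$ is $\beta$-supported by $\pi$. This is the minimax regret over all rules that turn a pretrained model into a predictor for long prompts.

## 4 ICL beyond the Window of a Perfectly Pretrained Model

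**Theorem 4.1 (Regret after perfect pretraining).** Under Assumption 3.1,
$$c\Big(\beta+\frac{\beta^{3/2}\sqrt T}{n}\Big)\le R(n,T,\beta,0)\le C\Big(\beta+\frac{\beta^{3/2}\sqrt T}{n}\Big).$$
The upper bound is attained by BMA under a prior $\hat\pi$ with $P_{\hat\pi}^n=\hat P$. The lower bound holds with binary responses, uniform covariates, and a target concept that is an atom of the prior.

The regret matches the guarantee under the true prior until $T\asymp n^2/\beta$, and it grows as $\sqrt T$ afterwards. The optimal predictor is itself a minimizer of the population pretraining loss. Good behavior on long prompts is therefore a matter of choosing among these minimizers. The proof is in Appendix B, and we now state its ingredients.

### 4.1 Short Documents Leave Few Candidates

Fix $\hat P$ and $\delta$, and suppose a compatible prior exists. A *cluster* is a probability measure $q$ on $\mathcal Z$ whose support has diameter at most $2\varepsilon_*$ and which satisfies $e^{-\beta}q\le\pi$ for some compatible $\pi$. A *candidate* is the mean of a cluster. Every cluster lies within $2\varepsilon_*$ of its mean.

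Let $\mathcal N(\varepsilon)$ be the least number of $\varepsilon$-balls, centered at candidates, that cover all candidates.

**Lemma 4.2.** For every $\delta\ge0$ and $\varepsilon>0$ there is a compatible prior $\hat\pi$ such that every $z$ that is $\beta$-supported by a compatible prior satisfies
$$\mathrm{Reg}_T(P^T_{\hat\pi},z)\le\beta+\log\mathcal N(\varepsilon)+BT(\varepsilon+3\varepsilon_*)^2.$$

**Proposition 4.3.** If $\delta=0$, then
$$\log\mathcal N(\varepsilon)\le C\beta\Big(1+\frac{(\beta/n+\varepsilon_*)^2}{\varepsilon^2}\Big).$$

The case of pairs shows why such a bound is possible. For responses in $\{\pm1\}$, let $f_u$ be the regression function of $u$. Pairs of examples reveal the kernel $K=\int f_u\otimes f_u\,d\pi(u)$. An atom $z$ of mass $e^{-\beta}$ satisfies $e^{-\beta}f_z\otimes f_z\preceq K$, so $f_z$ has kernel norm at most $e^{\beta/2}$. The kernel ridge attention $\mathtt{attn}_\dagger$ of Zhang et al. (2023) thus applies even when the prior is not Gaussian. In our proof, higher moments replace $e^{\beta/2}$ by a power of $\beta$, and localization supplies the factor $1/n$.

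### 4.2 Short Documents Can Hide a Cube

All our lower bounds use $\mathcal X=[d]\times\{\pm1\}$ with $\mu$ uniform. A vector $u\in[-1/2,1/2]^d$ represents the concept with density $1+ru_j$ at $(j,r)$.

**Proposition 4.4.** Let $L,d\ge\beta$ be integers, let $0<\sigma\le1/2$, and set
$$\rho=\frac{\sigma\beta^{3/2}}{90L\sqrt d}.$$
There is a law $\lambda$ on $[-1,1]$ with the following property. Let $\pi_0$ be the law of $\sigma sg$, where $s\sim\lambda$ and $g$ is independent and uniform on $\{\pm1\}^d$. For every $v\in\{\pm1\}^d$ there is a prior
$$\pi_v=e^{-\beta}\delta_{\rho v}+(1-\psi_v)\pi_0,\qquad|\psi_v|\le1,$$
whose moments agree with those of $\pi_0$ up to degree $L$.

With $L=n$, all $2^d$ priors produce the same documents, so $v$ must be learned entirely from the prompt.

## 5 ICL beyond the Window under Practical Settings

Write
$$\Psi=\min\big\{\beta(T/n)^{2/3},\ \sqrt{\beta T}\big\}.$$
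The proofs for this section are in Appendix C.

### 5.1 Regret under Pretraining Error

**Theorem 5.1 (Regret after imperfect pretraining).** Under Assumption 3.1, there is $c_*>0$, depending only on $B$, such that the following hold.

1. If $\delta\le(c_*/T)^{4\beta}$, then $R(n,T,\beta,\delta)\le C\Psi$. This is attained by BMA under a compatible prior.
2. For every $\delta\in(0,1)$,
$$R(n,T,\beta,\delta)\ge\frac{c\,\beta\,\Psi}{\beta+\log(1/\delta)}.$$

At $\delta=(c_*/T)^{4\beta}$, or any fixed higher power of it, the bounds differ by a factor $O(\log T)$.

Here is the intuition for the exponent when $\beta$ is constant. After a test on part of each document, the second moment of the prior around a candidate has Hilbert–Schmidt norm $O(1/n)$ (Lemma C.1). Its $D$-th eigenvalue is then $O(1/(n\sqrt D))$. Learning the top $D$ coordinates and ignoring the rest costs about $D+T/(n\sqrt D)$. This is smallest at $D\asymp(T/n)^{2/3}$.

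The predictors in Theorems 4.1 and 5.1 need not know $\beta$ or $T$. Mix the priors built for all $\beta$ and all horizons $2^jn$, with weights proportional to $\beta^{-2}(j+1)^{-2}$. This changes the constants and adds $O(\log\log T)$ to the regret.

### 5.2 Regret with a Finite Corpus

**Theorem 5.2.** Suppose the corpus consists of $N$ independent documents from $P_\pi^n$.

1. Let $\mathcal P$ be a finite class of laws containing $P_\pi^n$, and let $\hat P$ minimize the empirical cross-entropy over $\mathcal P$. Suppose $N\ge2(T/c_*)^{8\beta}\log(|\mathcal P|/\alpha)$. With probability at least $1-\alpha$, the predictor of Theorem 5.1 has regret at most $C\Psi$ on every concept that is $\beta$-supported by $\pi$.
2. For every $N\ge1$ there is a known family of at most $2^T$ priors with the following property. Every learner, for some prior in the family and some atom of mass at least $e^{-\beta}$, has expected regret at least
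$$\frac{c\,\beta\,\Psi}{\beta+\log(Nn)}.$$

For $T\ge n^4/\beta^3$ we have $\Psi=\sqrt{\beta T}$. Reaching the rate of Theorem 4.1 then requires $\beta+\log(Nn)\ge cn$.

### 5.3 The Role of Bounded Likelihood Ratios

**Proposition 5.3.** Suppose densities are required to be at least $1/2$ but have no upper bound. For every $n$ there is $c(n)>0$ such that, for every $T$, the minimax regret after perfect pretraining is at least $c(n)T$. This holds even for an atom of mass $1/2$.

Thus, if other concepts may concentrate on rare examples, the worst-case average regret does not tend to zero.

# Appendix

## A Conclusion

Under bounded likelihood ratios, short documents contain enough information to keep learning on much longer prompts, whatever the prior. We determined the optimal regret up to constants for perfect pretraining, and up to $\log T$ for pretraining error $T^{-\Theta(\beta)}$.

Our upper bounds are statistical. We do not claim that the optimal prior is efficiently computable or that gradient descent selects it. Dependent examples and the sharp interpolation between the two error regimes remain open.

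## B Proofs for Section 4

Points are called *$\varepsilon$-separated* if their pairwise distances exceed $\varepsilon$. A maximal $\varepsilon$-separated subset of a set is an $\varepsilon$-cover of it.

### B.1 Proof of Lemma 4.2

Take an $\varepsilon$-cover by $M=\mathcal N(\varepsilon)$ candidates, with clusters $q_i$ and compatible priors $\pi_i\ge e^{-\beta}q_i$. The prior $\hat\pi=M^{-1}\sum_i\pi_i$ is compatible by convexity of total variation.

Suppose $z$ is $\beta$-supported by a compatible $\pi$. Conditioning $\pi$ on the $\varepsilon_*$-ball around $z$ gives a cluster whose mean is within $\varepsilon_*$ of $z$. Hence some $q_i$ lies within $\varepsilon+3\varepsilon_*$ of $z$. That ball has $\hat\pi$-mass at least $e^{-\beta}/M$, and Lemma D.1(ii) applies. ∎

### B.2 Proof of Proposition 4.3

We construct localizing polynomials, use them to obtain a coarse cover, and then refine each ball of that cover.

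**Step 1: Localizing polynomials.** The law $P_\pi^n$ determines $\int u(x_1)\cdots u(x_j)\,d\pi$ for all $j\le n$. So for a polynomial $F$ of degree at most $n$, the integral $\Lambda(F)=\int F\,d\pi$ is the same for all compatible priors. If $F\ge0$, every cluster $q$ satisfies
$$\int F\,dq\le e^\beta\Lambda(F).\tag{B.1}$$

For odd $j$, let $\mathsf T_j$ be the Chebyshev polynomial and put $\phi_j(s)=(\mathsf T_j(s)/(js))^2$. This is an even polynomial of degree $2(j-1)$, and
$$\phi_j(\sin\theta)=\Big(\frac{\sin j\theta}{j\sin\theta}\Big)^2.$$
Therefore $\phi_j(s)\le\min\{1,(js)^{-2}\}$ on $[-1,1]$, and $\phi_j(s)\ge4/\pi^2>1/e$ for $|s|\le1/j$.

For $a\in\mathcal Z$ define $A_{a,j}(u)=\phi_j(\|u-a\|/B)^\beta$. This is a nonnegative polynomial in $u$ of degree $2(j-1)\beta$. Since $\mathcal Z$ has diameter at most $B$, on $\mathcal Z$ we have
$$A_{a,j}(u)\le\min\Big\{1,\Big(\frac{B}{j\|u-a\|}\Big)^{2\beta}\Big\},\qquad A_{a,j}(u)\ge e^{-\beta}\ \text{ if }\|u-a\|\le B/j.\tag{B.2}$$

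Let $m$ be the largest odd integer at most $\min\{n/(2\beta),B/(2\varepsilon_*)\}$, and put $t=B/m$. The minimum is at least $1$, so $m$ is at least a third of it. Hence
$$2\varepsilon_*\le t\le6B\beta/n+6\varepsilon_*.$$

**Step 2: A coarse cover.** Let $z_1,\dots,z_M$ be $15t$-separated candidates. The cluster of $z_i$ lies within $t$ of $z_i$, so (B.1) and (B.2) give $\Lambda(A_{z_i,m})\ge e^{-2\beta}$.

Any $u\in\mathcal Z$ is within $7.5t$ of at most one $z_i$. Since $7.5>e^2$, we have $\sum_iA_{z_i,m}(u)\le1+Me^{-4\beta}$. Integrating gives $Me^{-2\beta}\le1+Me^{-4\beta}$. Thus
$$\mathcal N(15t)\le2e^{2\beta}.$$

**Step 3: Refinement of one ball.** Let $a$ be a center of this cover, and let $j$ be the largest odd integer at most $\max\{1,m/16\}$. Then $\min\{B,16t\}\le B/j\le48t$.

A cluster whose mean $z$ is within $15t$ of $a$ lies within $B/j$ of $a$. For $g\in H$, set
$$F_g(u)=\langle g,u-a\rangle^{2\beta}A_{a,j}(u).$$
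This is nonnegative and has degree at most $2j\beta\le n$. By Jensen's inequality, (B.2) and (B.1),
$$\langle g,z-a\rangle^{2\beta}\le e^{2\beta}\Lambda(F_g).$$
The right side does not depend on $z$.

Let $g$ be a standard Gaussian vector in $H$. Then (B.2) gives $\mathbb E F_g(u)\le(2\beta)^\beta(48t)^{2\beta}$ for all $u\in\mathcal Z$. Consequently
$$\mathbb E\sup_z\langle g,z-a\rangle\le48e\sqrt{2\beta}\,t,$$
where $z$ ranges over candidates within $15t$ of $a$.

By Lemma D.3(i), an $\varepsilon$-separated set of these candidates has log-cardinality at most $C\beta t^2/\varepsilon^2$. Combining this with Step 2 proves the proposition. ∎

### B.3 Proof of Proposition 4.4

We choose $\lambda$, bound the value of any polynomial at $\rho v$, and conclude by duality.

**Step 1: The law of the scale.** Consider polynomials $p(s)=\sum_{k\le L}p_ks^k$. By Lemma D.3(ii) and the Hahn–Banach theorem, there are signed measures $\nu_k$ on $[-1,1]$ with $p_k=\int p\,d\nu_k$ and $\|\nu_k\|\le L^k/k!$.

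The measure $\sum_{k\le L}2^{-k-1}(k!/L^k)|\nu_k|$ has mass less than one. Let $\lambda$ be a probability measure that is at least this measure. Then
$$|p_k|\le\frac{2(2L)^k}{k!}\int|p|\,d\lambda.\tag{B.3}$$

**Step 2: Evaluation at a vertex.** Let $F=\sum_{k\le L}F_k$ be a polynomial on $\mathbb R^d$, split into homogeneous parts. Apply (B.3) to $p(s)=F(\sigma sg)$ and average over $g$:
$$\mathbb E|F_k(g)|\le\frac{2(2L/\sigma)^k}{k!}\int|F|\,d\pi_0.$$

Let $N_k$ be the number of subsets of $[d]$ of size at most $k$. With $\theta=\beta/(4d)\le1$,
$$N_k\le\theta^{-k}(1+\theta)^d\le(4d/\beta)^ke^{\beta/4}.$$
On the cube, $F_k$ has Fourier degree at most $k$. Cauchy–Schwarz and Lemma D.3(iii) give $|F_k(v)|\le\sqrt{N_k}\,e^k\,\mathbb E|F_k(g)|$. Multiplying by $\rho^k$ and summing,
$$|F(\rho v)|\le2e^{\beta/8}\exp\Big(\frac{4eL\rho}{\sigma}\sqrt{d/\beta}\Big)\int|F|\,d\pi_0\le2e^{\beta/4}\int|F|\,d\pi_0\le e^\beta\int|F|\,d\pi_0.$$

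**Step 3: Duality.** The functional $F\mapsto e^{-\beta}F(\rho v)$ is thus well defined on a subspace of $L^1(\pi_0)$ and has norm at most one. By Hahn–Banach it equals $\int F\psi_v\,d\pi_0$ for some $|\psi_v|\le1$. The stated measure $\pi_v$ is therefore nonnegative and has the required moments. Taking $F=1$ shows that it has mass one. ∎

### B.4 Proof of Theorem 4.1

For the upper bound, combine Lemma 4.2 and Proposition 4.3 with $\varepsilon^2=(\beta/n+\varepsilon_*)\varepsilon_*$. The resulting regret is at most
$$C\big(\beta+(\beta/n+\varepsilon_*)\sqrt{\beta T}\big)=C\big(2\beta+\beta^{3/2}\sqrt T/n\big).$$

For the lower bound, first take the uniform prior on $\{\pm1/2\}^\beta$. Its atoms have mass at least $e^{-\beta}$. Even when this prior is known, Lemma D.2 gives worst-case regret at least $\beta/6$. Hence
$$R(n,T,\beta,\delta)\ge\beta/6\quad\text{for all }\delta\ge0.\tag{B.4}$$

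It remains to treat $Y=\beta^{3/2}\sqrt T/n\ge\beta$. Apply Proposition 4.4 with $L=n$, $\sigma=1/2$ and $d=\lfloor Y\rfloor$, and let $\hat P=P_{\pi_0}^n$. Every $\pi_v$ is compatible, and $T\rho^2=Y^2/(180^2d)\ge cd$. By Lemma D.2, every $Q$ has regret at least $cY$ on some concept $\rho v$. ∎

## C Proofs for Section 5

### C.1 Localization by a Test

The polynomials of Appendix B involve $\|u-a\|^2$. In high dimension, their integrals are not stable under small changes of $\hat P$. The following lemma replaces them.

**Lemma C.1.** Let $a\in\mathcal Z$, let $\pi_0$ be any prior, and let $k,\ell\ge1$. Define
$$E=\{x\in\mathcal X^{2k\ell}:P_{\pi_0}^{2k\ell}(x)\le2P_a^{2k\ell}(x)\},\qquad\omega(u)=P_u^{2k\ell}(E).$$
For a prior $\pi$, define the positive semidefinite operator on $H^{\otimes k}$
$$\Gamma_\pi=\int\omega(u)\,(u-a)^{\otimes k}\big((u-a)^{\otimes k}\big)^{\!\top}d\pi(u).$$
Then:

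1. $\omega(u)\ge\frac14\exp(-2Bk\ell\|u-a\|^2)$.
2. $\operatorname{tr}\Gamma_{\pi_0}\le B^{2k}$ and $\|\Gamma_{\pi_0}\|_{\rm HS}\le\sqrt2\,(8B/\ell)^k$.
3. If $2k(\ell+1)\le n$ and $\mathrm{TV}(P_\pi^n,P_{\pi_0}^n)\le2\delta$, then $\|\Gamma_\pi-\Gamma_{\pi_0}\|_{\rm HS}\le2(2B)^{2k}\sqrt\delta$.

*Proof.* **Part 1.** By the definition of $E$, we have $P_a^{2k\ell}(E)\ge1/2$. Apply Lemma D.1(i).

**Part 2.** The trace bound follows from $\|u-a\|\le B$. For the other bound, fix a unit tensor $\xi\in H^{\otimes2k}$. It suffices to show that
$$\int|\langle\xi,(u-a)^{\otimes2k}\rangle|\,\omega(u)\,d\pi_0(u)\le\sqrt2\,(8\gamma)^k,\qquad\gamma=B/\ell.\tag{C.1}$$

Let $e_x=\mathbf 1_x/\mu(x)$, so that $\langle e_x,f\rangle=f(x)$. Split the sample into $2k$ blocks of length $\ell$. Let $\hat y_i$ be the average of $e_x-a$ over block $i$. Under $P_u$, these vectors are independent with mean $y=u-a$. Their covariance is at most $\gamma I$, because $\int f^2u\,d\mu\le B\|f\|^2$.

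Set $S_i=\hat y_i\hat y_i^\top+\gamma I$ and, for $0\le j\le 2k$,
$$V_j=\big\langle\xi,\big(S_1\otimes\cdots\otimes S_j\otimes(yy^\top)^{\otimes(2k-j)}\big)\xi\big\rangle.$$
Thus $V_0=\langle\xi,y^{\otimes2k}\rangle^2$, while $V_{2k}>0$ depends on the sample but not on $u$. Under $P_a$ we have $\mathbb E S_i\preceq2\gamma I$, so
$$\mathbb E_aV_{2k}\le(2\gamma)^{2k}.\tag{C.2}$$

We claim that for every $u$,
$$\mathbb E_u[V_0/V_{2k}]\le4^{2k}.\tag{C.3}$$
Assume $V_0>0$, since otherwise there is nothing to prove. Condition on the first $j-1$ blocks. There is then an operator $A\succeq0$ on $H$ with
$$V_{j-1}=y^\top Ay,\qquad V_j=\hat y_j^\top A\hat y_j+\gamma\operatorname{tr}A.$$
Inductively $V_{j-1}>0$, so $A\ne0$ and $V_j>0$. With $w=\hat y_j-y$,
$$\frac{V_{j-1}}{V_j}\le2+\frac{2\,w^\top Aw}{\gamma\operatorname{tr}A}.$$
The conditional expectation of the right side is at most $4$. Multiplying these ratios and conditioning successively proves (C.3).

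Now draw $u\sim\pi_0$ and a sample from $P_u$. The left side of (C.1) equals
$$\mathbb E[\sqrt{V_0}\,\mathbf 1_E]\le\big(\mathbb E[V_0/V_{2k}]\big)^{1/2}\big(\mathbb E[V_{2k}\mathbf 1_E]\big)^{1/2}.$$
By the definition of $E$, the last expectation is at most $2\mathbb E_aV_{2k}$. Equations (C.2) and (C.3) now give (C.1).

**Part 3.** Let $\Delta=\int\omega(u)u^{\otimes2k}\,d(\pi-\pi_0)$. This is the difference of two subprobability densities for $2k$ further examples, on the event that the first $2k\ell$ examples lie in $E$. Hence $\|\Delta\|_1\le4\delta$ and $\|\Delta\|_\infty\le B^{2k}$, so $\|\Delta\|_2\le2B^k\sqrt\delta$.

The map $Jf=f-\langle f,1\rangle a$ sends $u$ to $u-a$ and has norm at most $2\sqrt B$. As a tensor, $\Gamma_\pi-\Gamma_{\pi_0}=J^{\otimes2k}\Delta$. The bound follows. ∎

### C.2 From Moments to Packing Numbers

**Lemma C.2.** There are absolute constants $c_1,C>0$ with the following property. Let $k\ge2$ be even. Let $q_1,\dots,q_M$ be probability measures on $\{y\in H:\|y\|\le4\varepsilon\}$ with $\varepsilon$-separated means $\bar y_i$. Put $Y_i=\int y^{\otimes k}dq_i$ and $\tau=(c_1\varepsilon)^{2k}$. If $A\succeq0$ and $Y_iY_i^\top\preceq A+\tau I$ for all $i$, then
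$$\log M\le Ck\big(1+(\operatorname{tr}A)^{1/k}/\varepsilon^2\big).$$

*Proof.* We may assume $\log M\ge2k$. The hypothesis gives $Y_i=(A+\tau I)^{1/2}w_i$ with $\|w_i\|\le1$. Hence $Y_i=A^{1/2}w_i+b_i$ with $\|b_i\|\le\sqrt\tau$.

Let $g$ be a standard Gaussian vector and $G$ its Hermite tensor from Lemma D.3(iv). Fix $\|y\|\le4\varepsilon$ and put $s=\langle g,y\rangle$. Then $\langle G,y^{\otimes k}\rangle$ is a product of $k$ factors, each within $8\varepsilon\sqrt k$ of $s$.

If $|s|\ge16\varepsilon\sqrt k$, this product is at least $(s/2)^k$. Otherwise its absolute value is at most $(24\varepsilon\sqrt k)^k$. In both cases,
$$(s/2)^k\le\langle G,y^{\otimes k}\rangle+(32\varepsilon\sqrt k)^k.$$
Integrate against $q_i$, use Jensen's inequality, and take $k$-th roots:
$$\tfrac12\max_i\langle g,\bar y_i\rangle\le\|A^{1/2}G\|^{1/k}+\max_i|\langle G,b_i\rangle|^{1/k}+32\varepsilon\sqrt k.\tag{C.4}$$

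Lemma D.3(iv) with exponent $2$ gives $\mathbb E\|A^{1/2}G\|^2\le k!\operatorname{tr}A$. With exponent $p=(\log M)/k$, it gives
$$\mathbb E\max_i|\langle G,b_i\rangle|\le M^{1/p}p^{k/2}\sqrt{k!\,\tau}\le\big(ec_1\varepsilon\sqrt{\log M}\big)^k.$$
Taking expectations in (C.4) and using Lemma D.3(i), we obtain
$$(c_S/2-ec_1)\,\varepsilon\sqrt{\log M}\le\sqrt k\,(\operatorname{tr}A)^{1/(2k)}+32\varepsilon\sqrt k.$$
Choose $c_1=c_S/(4e)$. ∎

### C.3 Proof of Theorem 5.1, Part 1

We obtain a coarse cover by testing, refine it one scale at a time, and optimize the final scale. Put $\varepsilon_0^2=C_1\beta/n$ and $\varepsilon_j=2^{-j}\varepsilon_0$. The constant $C_1\ge1$ is chosen first, and $c_*$ is then chosen sufficiently small.

**Step 1: A coarse cover.** Suppose there are $M=\lfloor4e^\beta\rfloor+1$ candidates $z_i$ that are $\varepsilon_0$-separated. Partition $\mathcal X^n$ into their maximum-likelihood decision regions $D_i$. Since
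$$\int\sqrt{z_iz_j}\,d\mu\le1-\|z_i-z_j\|^2/(8B),$$
a union bound gives $P_{z_i}^n(D_i^c)\le Me^{-C_1\beta/(8B)}$.

For $u$ in the cluster of $z_i$, we have $n\|u-z_i\|^2\le4\beta$. By Lemma D.1(i),
$$P_u^n(D_i^c)^2\le Me^{4B\beta-C_1\beta/(8B)}\le1/4$$
when $C_1$ is large. Therefore $\hat P(D_i)\ge e^{-\beta}/2-\delta\ge e^{-\beta}/4$ for every $i$. These probabilities sum to more than one, a contradiction. Thus $\mathcal N(\varepsilon_0)\le4e^\beta$.

**Step 2: One refinement.** Let $j\ge1$ and suppose $\varepsilon=\varepsilon_j\ge\varepsilon_*$. Fix a candidate $a$. Consider $M$ candidates that are $\varepsilon$-separated and within $2\varepsilon$ of $a$. Let $q_i$ be their clusters and $\pi_i$ the corresponding compatible priors. Each $q_i$ lies within $4\varepsilon\le2\varepsilon_0$ of $a$.

Apply Lemma C.1 with any compatible $\pi_0$, with $k=2\beta$, and with
$$\ell=\lfloor n/(2k)\rfloor-1\ge n/(6k).$$
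The inequality uses $n\ge4k$. By part 1 of that lemma, $\omega\ge e^{-C\beta}$ on every cluster $q_i$.

Put $Y_i=\int(u-a)^{\otimes k}dq_i$. Jensen's inequality, $q_i\le e^\beta\pi_i$ and part 3 give
$$Y_iY_i^\top\preceq e^{C_2\beta}\Gamma_{\pi_i}\preceq\Gamma+2e^{C_2\beta}(2B)^{2k}\sqrt\delta\,I,\qquad\Gamma=e^{C_2\beta}\Gamma_{\pi_0}.$$
We have $\sqrt\delta\le(c_*/T)^k\le(c_*\varepsilon^2)^k$. For small $c_*$, the coefficient of $I$ is therefore at most $\tau/2$, where $\tau=(c_1\varepsilon)^{2k}$.

Let $A$ be the spectral part of $\Gamma$ with eigenvalues above $\tau/2$. Then $Y_iY_i^\top\preceq A+\tau I$, and
$$\operatorname{tr}A\le\min\{\operatorname{tr}\Gamma,\ 2\|\Gamma\|_{\rm HS}^2/\tau\}.$$
By part 2 of Lemma C.1,
$$(\operatorname{tr}A)^{1/k}\le C\min\{1,(\beta/n)^2/\varepsilon^2\}.$$
Lemma C.2, applied to the clusters translated by $-a$, now yields
$$\log M\le C\beta\min\{16^j,\ 4^jn/\beta\}.$$

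**Step 3: Choice of scale.** Step 2 refines each ball of radius $\varepsilon_{j-1}$ into balls of radius $\varepsilon_j$. Its bounds grow at least geometrically in $j$. If $4^J\le T/n$, then $\varepsilon_J\ge\varepsilon_*$, and summing over $j\le J$ gives
$$\log\mathcal N(\varepsilon_J)\le C\beta\min\{16^J,4^Jn/\beta\}.$$
By Lemma 4.2, the regret is at most
$$C\beta\Big(\min\{16^J,4^Jn/\beta\}+4^{-J}T/n\Big).$$

The largest $J$ with $4^J\le(T/n)^{1/3}$ gives $C\beta(T/n)^{2/3}$. If $\beta T\ge n^2$, the largest $J$ with $4^J\le\sqrt{\beta T}/n$ gives $C\sqrt{\beta T}$. If $\beta T<n^2$, then $\beta^3T\le n^4$, so the first rate is already the smaller one. ∎

### C.4 Proof of Theorem 5.1, Part 2

Let $L\ge\beta$ be an integer and put $Y=\beta\Psi/L$. If $Y<\beta$, then (B.4) already gives regret $cY$. Otherwise apply Proposition 4.4 with
$$d=\lfloor Y\rfloor,\qquad\sigma^2=\min\Big\{\frac14,\frac{\sqrt{Ld}}{e^3n}\Big\}.$$

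**Step 1: The document laws are close.** Write $f_u(j,r)=ru_j$, which has mean zero under $\mu$. The density of $P_u^n$ is $\prod_i(1+f_u(x_i))$. By orthogonality and moment matching, the squared $L^2(\mu^n)$ distance between the densities of $P_{\pi_v}^n$ and $P_{\pi_0}^n$ is
$$\sum_{L<k\le n}\binom nk\Big\|\int f_u^{\otimes k}\,d(\pi_v-\pi_0)\Big\|^2.$$
Since $|\psi_v|\le1$, each squared norm is at most
$$2\rho^{2k}+2\iint|\langle f_u,f_{u'}\rangle|^k\,d\pi_0\,d\pi_0\le2\rho^{2k}+2\sigma^{2k}(k/d)^{k/2}.$$
The last step is Khintchine's inequality, $\mathbb E|g\cdot g'|^k\le(kd)^{k/2}$.

Our parameters satisfy $n\sigma^2\le e^{-3}\sqrt{Ld}$. Because $L,d\ge\beta$, they also satisfy $n\rho^2\le e^{-3}L$. Using $\binom nk\le(en/k)^k$, the sum is at most $4\sum_{k>L}e^{-2k}\le e^{-2L}$. Hence
$$\|P_{\pi_v}^n-P_{\pi_0}^n\|_1\le e^{-L}.\tag{C.5}$$

**Step 2: The hidden vertex is costly.** The definition of $Y$ gives $Y^2\le\beta^3T/L^2$ and $Y^{3/2}\le\beta^3T/(nL^{3/2})$. Thus
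$$T\rho^2\ge c\min\{Y^2/d,\ Y^{3/2}/\sqrt d\}\ge cd.$$
For uniform $v$ and a prompt $X^T\sim P_{\rho v}^T$, Lemma D.2 gives
$$I(v;X^T)\ge c_2Y\tag{C.6}$$
with an absolute constant $c_2>0$.

Take $L=\beta+\lceil\log(1/\delta)\rceil$ and $\hat P=P_{\pi_0}^n$. Every $\pi_v$ is compatible by (C.5), and the result follows from (C.6) and Lemma D.2. ∎

### C.5 Proof of Theorem 5.2

**Part 1.** Put $\delta=(c_*/T)^{4\beta}$. A law at total variation distance more than $\delta$ from $P_\pi^n$ has Hellinger affinity with it at most $e^{-\delta^2/2}$. By Markov's inequality for the square root of the likelihood ratio, its likelihood is at least that of $P_\pi^n$ with probability at most $e^{-N\delta^2/2}$. A union bound shows that $\pi$ is compatible with probability at least $1-\alpha$. Apply Theorem 5.1.

**Part 2.** Use Appendix C.4 with $L=\beta+\lceil\log(4Nn/c_2)\rceil$. If $Y<\beta$, use the single known prior behind (B.4). Otherwise use the $2^d\le2^T$ priors $\pi_v$.

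For laws with $P/Q\le e^b$ and $b\ge1$, the inequality $t\log t-t+1\le b|t-1|$ on $[0,e^b]$ gives $\mathrm{KL}(P\|Q)\le b\|P-Q\|_1$. Here $P_{\pi_v}^n/P_{\pi_0}^n\le3^n$. So by (C.5), the corpus $\mathcal D$ satisfies
$$I(v;\mathcal D)\le N\max_v\mathrm{KL}(P_{\pi_v}^n\|P_{\pi_0}^n)\le2Nne^{-L}\le c_2/2.$$
The expected regret of any learner, averaged over $v$, is at least
$$I(v;X^T\mid\mathcal D)\ge I(v;X^T)-I(v;\mathcal D)\ge c_2Y/2.\qquad∎$$

### C.6 Proof of Proposition 5.3

For a density $z$, let $\nu_{z,k}$ be the law of the empirical density $k^{-1}\sum_{i\le k}e_{x_i}$ of $k$ samples from $P_z$.

Let $F$ be a polynomial of degree at most $n$. Expand its monomials according to which sample indices coincide. This shows that $\int F\,d\nu_{z,k}$ is a polynomial in $1/k$ of degree at most $n-1$, with constant term $F(z)$. By interpolation there are numbers $a_1,\dots,a_n$, depending only on $n$, such that
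$$F(z)=\sum_{k=1}^na_k\int F\,d\nu_{z,k}.$$

Choose $\rho=\rho(n)\in(0,1/2]$ so that $|a_k|((1+\rho)^k-1)\le1/n$ for all $k$. On $[d]\times\{\pm1\}$ with $d=T$, let $z_v(j,r)=1+\rho rv_j$. Write $\mathbf 1$ for the constant density, and define
$$\pi_v=\tfrac12\delta_{z_v}+\frac1{2n}\sum_k\nu_{\mathbf 1,k}-\tfrac12\sum_ka_k(\nu_{z_v,k}-\nu_{\mathbf 1,k}).$$

The density of $\nu_{z_v,k}$ relative to $\nu_{\mathbf 1,k}$ is within $(1+\rho)^k-1$ of one. Hence $\pi_v$ is a probability measure with mass at least $1/2$ at $z_v$. By the interpolation identity,
$$\int F\,d\pi_v=\tfrac12F(\mathbf 1)+\frac1{2n}\sum_k\int F\,d\nu_{\mathbf 1,k},$$
which does not depend on $v$.

Finally, push every prior forward by $u\mapsto(u+\mathbf 1)/2$. This preserves moment matching and makes all densities at least $1/2$. Lemma D.2, with amplitude $\rho/2$, gives regret at least $\rho^2T/24$. ∎

## D Technical Lemmas

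**Lemma D.1.** Under Assumption 3.1:

(i) For $E\subset\mathcal X^m$, we have $P_z^m(E)^2\le P_u^m(E)\exp(Bm\|z-u\|^2)$.

(ii) If $\pi\{u:\|u-z\|\le s\}\ge e^{-b}$, then $\mathrm{Reg}_T(P_\pi^T,z)\le b+BTs^2$.

*Proof.* We have $\mathrm{KL}(P_z\|P_u)\le\chi^2(P_z\|P_u)\le B\|z-u\|^2$. Part (i) follows from Cauchy–Schwarz and the multiplicativity of $1+\chi^2$. For (ii), let $q$ be $\pi$ conditioned on the ball. Then $P_\pi^T\ge e^{-b}P_q^T$, and convexity gives $\mathrm{KL}(P_z^T\|P_q^T)\le BTs^2$. ∎

**Lemma D.2.** In the model of Section 4.2, let $v$ be uniform on $\{\pm1\}^d$ and let $X^T\sim P_{\rho v}^T$, where $0<\rho\le1/2$. Every $Q$ satisfies
$$\max_v\mathrm{Reg}_T(Q,\rho v)\ge I(v;X^T)\ge\tfrac16\min\{d,T\rho^2\}.$$

*Proof.* The first inequality is the variational formula for mutual information. The coordinates of $v$ are independent, so $I(v;X^T)\ge\sum_jI(v_j;X^T)$.

Fix $j$ and replace every example whose covariate is not $j$ by a blank. The two resulting laws $P_\pm$, corresponding to $v_j=\pm1$, have Hellinger affinity
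$$\mathsf a=\Big(1-\frac{1-\sqrt{1-\rho^2}}{d}\Big)^T\le e^{-T\rho^2/(2d)}.$$
KL divergence dominates $\sum(\sqrt P-\sqrt Q)^2$. Applying the triangle inequality through $(P_++P_-)/2$ therefore gives $I(v_j;X^T)\ge(1-\mathsf a)/2$. Sum over $j$ and use $1-e^{-x/2}\ge\min\{x,1\}/3$. ∎

**Lemma D.3 (Classical inequalities).** Let $g$ be a standard Gaussian vector in a finite-dimensional Hilbert space $H$.

(i) *Sudakov minoration* (Ledoux and Talagrand, 1991, Theorem 3.18). There is an absolute $c_S>0$ such that $\varepsilon$-separated points $y_1,\dots,y_M$ satisfy
$$\mathbb E\max_i\langle g,y_i\rangle\ge c_S\,\varepsilon\sqrt{\log M}.$$

(ii) *V. A. Markov's coefficient inequality* (Rivlin, 1990, Chapter 2). If $p$ has degree at most $L$ and $|p|\le1$ on $[-1,1]$, then its coefficient of $s^k$ has absolute value at most $L^k/k!$.

(iii) *Hypercontractivity on the cube* (O'Donnell, 2014, Theorem 9.22). A function on $\{\pm1\}^d$ of Fourier degree at most $k$ satisfies $\|f\|_2\le e^k\|f\|_1$.

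(iv) *Hermite tensors* (Janson, 1997, Chapters 3 and 5). Let $t_1,\dots,t_k\in[-2\sqrt k,2\sqrt k]$ be the zeros of the $k$-th monic Hermite polynomial for the standard Gaussian law. The Wick power $G\in H^{\otimes k}$ of $g$ satisfies
$$\langle G,y^{\otimes k}\rangle=\prod_{i=1}^k\big(\langle g,y\rangle-t_i\|y\|\big),\qquad\big(\mathbb E|\langle G,b\rangle|^p\big)^{1/p}\le(p-1)^{k/2}\sqrt{k!}\,\|b\|$$
for all $y\in H$, $b\in H^{\otimes k}$ and $p\ge2$.
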